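\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rk}{\mathbf{r}_k}

\begin{document}

\begin{center}
\Large{\scshape A Short Proof of the Convergence Rate of Kernel-based Consensual Aggregation}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In this note, we give a short and self-contained proof of the main theorem of \cite{has}: the risk of a kernel-based consensual aggregation of $M$ regression estimators, computed from $\ell$ observations, exceeds the risk of the best of them by at most $C\ell^{-4/(M^2+2M+4)}$. The assumptions, the bandwidth and the rate are unchanged. Jensen's inequality with exponent $M+2$ replaces the separation of near and far observations. The whole error is then controlled by a single expectation, which is bounded by counting the occupied cells of a grid.
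\end{abstract}

\noindent\emph{Keywords:} Consensual aggregation, kernel regression, rate of convergence.

\bigskip

\noindent\emph{2010 Mathematics Subject Classification:} 62G08, 62G20

\section{Introduction}

Consensual aggregation combines several estimators by averaging the responses of the training points at which their predictions resemble those at the query point. The idea goes back to \cite{moj} in classification. \cite{cobra} carried it over to regression with $0$--$1$ weights and proved that, with $M$ estimators and $\ell$ observations, the combination is as accurate as the best estimator up to a term of order $\ell^{-2/(M+2)}$.

Later, \cite{has} allowed weights given by a kernel with a polynomial tail and obtained a remainder of order $\ell^{-4/(M^2+2M+4)}$. Two features make this case delicate: distant points receive positive weight, and the vector of predictions need not have a density. Has's proof, the closest work to ours, extends the classical argument for compactly supported kernels \citep[Theorem~5.2]{gkkw}. It cuts the sample at a distance of order $h^{\alpha}$ from the query point, where $h$ is the bandwidth, and treats the near points, the far points and the event of an empty window separately. This calls for inverse moments of binomial variables, an exponential bound for the empty window, integrals of reciprocal ball probabilities, and an optimization in $\alpha$. Kernels of unbounded support have also been studied in ordinary regression. For instance, \cite{conn} extend the same classical theorem to the Gaussian kernel, and \cite{gong} treat designs with a density by a dyadic decomposition and concentration inequalities.

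We show that the theorem can be proved without any cut-off or case distinction. The tail assumption says that $K(z)\|z\|^{M+2}$ is bounded. We therefore raise the bias to the power $M+2$ rather than $2$, and after Jensen's inequality every observation, near or far, obeys the same bound. We also add one to the sum of the kernel weights, which disposes of empty windows. If $T$ denotes the resulting sum, all that remains is to bound $\E[1/T]$, and this is done by symmetry.

The other ingredients are known. The reduction in Proposition~\ref{prop:1} is due to \cite{cobra}. Keeping the denominator of a kernel estimate away from zero goes back to \cite{ss}, although here this is done only in the analysis and the estimator is not modified. Covering the design by cells of size $h$ is classical \citep[Chapters~4 and~5]{gkkw}, and exchanging the query point with the training points is the usual leave-one-out device (see, for example, \citealp{fw}).

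Section~\ref{sec:results} fixes the notation and states the results, Section~\ref{sec:conclusion} concludes, and Section~\ref{sec:proofs} contains the proofs, which rely on none of the works cited above.

\section{The kernel-based combining regression}
\label{sec:results}

\subsection{Notation}

Let $(X,Y)$ take values in $\R^d\times\R$, and let $\mathcal{D}_n$ be a sample of $n=k+\ell$ independent copies of $(X,Y)$, independent of $(X,Y)$ itself. A part $\mathcal{D}_k$ of size $k$ serves to build $M$ estimators, or machines, $r_{k,1},\dots,r_{k,M}$. The other observations are written $(X_1,Y_1),\dots,(X_\ell,Y_\ell)$. We denote the Euclidean norm by $\|\cdot\|$ and set:
\begin{itemize}
\item $\rk(x)=(r_{k,1}(x),\dots,r_{k,M}(x))$;
\item $g^*(x)=\E[Y\mid X=x]$;
\item $f(z)=\E[Y\mid \rk(X)=z,\mathcal{D}_k]$, the regression function of $Y$ on the predictions of the given machines. In \cite{has}, $f(\rk(x))$ is written $g^*(\rk(x))$.
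\end{itemize}
The kernel is a measurable function $K:\R^M\to[0,1]$ such that, for some $b,\rho>0$,
\begin{equation}
\label{eq:lower}
K(z)\geq b\quad\text{whenever }\|z\|<\rho.
\end{equation}
The regular kernels of \cite{has} satisfy this condition, as well as monotonicity and integrability conditions that we shall not need. For a bandwidth $h>0$, the combined estimator is $g_n(\rk(x))$, where, with $0/0=0$,
\begin{equation}
\label{eq:gn}
g_n(z)=\frac{\sum_{i=1}^{\ell}K\big((\rk(X_i)-z)/h\big)\,Y_i}{\sum_{i=1}^{\ell}K\big((\rk(X_i)-z)/h\big)}.
\end{equation}

\subsection{Theoretical performance}

Throughout, we make the boundedness and smoothness assumptions of \cite{has}: there are constants $R>0$ and $L\geq0$ such that, for all $k$, $m$ and $x,y\in\R^d$,
\begin{gather}
|Y|\leq R,\qquad |r_{k,m}(x)|\leq R,\label{eq:bounded}\\
|f(\rk(x))-f(\rk(y))|\leq L\|\rk(x)-\rk(y)\|.\label{eq:lip}
\end{gather}
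The first step is the reduction of \citet[Proposition~2.1]{cobra}, which brings the problem back to the error
\[
\Delta=g_n(\rk(X))-f(\rk(X)).
\]

\begin{prop}
\label{prop:1}
For every $h>0$,
\[
\E\big[|g_n(\rk(X))-g^*(X)|^2\big]\leq\min_{1\leq m\leq M}\E\big[|r_{k,m}(X)-g^*(X)|^2\big]+\E[\Delta^2].
\]
\end{prop}

The second step bounds this error. Fix $c>0$ and put
\[
B=\frac1b\Big(c+\frac{2R\sqrt M}{\rho}\Big)^M.
\]

\begin{prop}
\label{prop:2}
Suppose that $K(z)\|z\|^p\leq A$ for all $z\in\R^M$, where $p\geq2$. Then, for $0<h\leq c$ and $\ell\geq1$,
\[
\E[\Delta^2]\leq\frac{18R^2B}{\ell h^M}+2L^2(AB)^{2/p}\,h^{2-2M/p}.
\]
\end{prop}

The case $p=M+2$ gives the main result.

\begin{theorem}[{\citealp[Theorem~1]{has}}]
\label{thm:1}
In addition to \eqref{eq:lower}, \eqref{eq:bounded} and \eqref{eq:lip}, suppose that for some $R_K,C_K>0$,
\begin{equation}
\label{eq:tail}
K(z)\|z\|^2\leq\frac{C_K}{1+\|z\|^M}\quad\text{whenever }\|z\|\geq R_K.
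\end{equation}
If $h=c\,\ell^{-\frac{M+2}{M^2+2M+4}}$, then for all $k,\ell\geq1$,
\[
\E\big[|g_n(\rk(X))-g^*(X)|^2\big]\leq\min_{1\leq m\leq M}\E\big[|r_{k,m}(X)-g^*(X)|^2\big]+C\ell^{-\frac{4}{M^2+2M+4}},
\]
where $C=18R^2Bc^{-M}+2L^2(ABc^2)^{2/(M+2)}$ and $A=\max\{R_K^{M+2},C_K\}$.
\end{theorem}

For given $M$, $\rho$ and $c$, the constant depends only on $b,L,R,R_K,C_K$, as in the original statement. That statement leaves $M$, $\rho$ and $c$ implicit; they enter its proof through a covering number and the choice of $h$.

\begin{remark}
Proposition~\ref{prop:2} also contains Remark~1 of \cite{has}, which is proved separately there. If $K(z)\leq C_Ke^{-\|z\|^\alpha}$ for $\|z\|\geq R_K$, with $\alpha\in(0,1)$, then $K(z)\|z\|^p$ is bounded for every $p\geq2$. Take $p$ so large that $2-2M/p\geq2\alpha$. With $h=c\,\ell^{-1/(M+2\alpha)}$, we get $\E[\Delta^2]=O(\ell^{-2\alpha/(M+2\alpha)})$.
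\end{remark}

\section{Conclusion}
\label{sec:conclusion}

The rate in Theorem~\ref{thm:1} follows from Jensen's inequality, taken at the decay exponent $p$ of the kernel, and from a count of cells. The argument also shows where the exponent comes from. The $p$-th moment of the bias is at most of order $h^p$ times the number $h^{-M}$ of cells. For $p=M+2$, the mean squared bias is thus $O(h^{4/(M+2)})$, and balancing this against $1/(\ell h^M)$ gives the stated bandwidth and rate. We make no claim that this rate is optimal.

\section{Proofs}
\label{sec:proofs}

Write $Z_0=\rk(X)$ and, for $1\leq i\leq\ell$,
\[
Z_i=\rk(X_i),\qquad K_i=K\Big(\frac{Z_i-Z_0}{h}\Big),\qquad T=1+\sum_{j=1}^{\ell}K_j.
\]
Let $\E_k$ denote expectation given $\mathcal{D}_k$. Under this conditioning, $Z_0,\dots,Z_\ell$ are independent and identically distributed in $[-R,R]^M$. We begin with the counting lemma.

\begin{lemma}
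\label{lem:1}
For $0<h\leq c$, one has $\E_k[1/T]\leq B/(\ell h^M)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:1}]
Partition $[-R,R]^M$ into $s^M$ equal cubes, where $s=1+\lfloor 2R\sqrt M/(\rho h)\rfloor$. Their diameter is less than $\rho h$, and $s^M\leq bB/h^M$ because $h\leq c$. Let $N_i$ be the number of indices $j\in\{0,\dots,\ell\}$ for which $Z_j$ lies in the same cube as $Z_i$. By \eqref{eq:lower} and $b\leq1$, we have $T\geq1+b(N_0-1)\geq bN_0$. The variables $N_0,\dots,N_\ell$ have the same law, and each occupied cube contributes exactly $1$ to $\sum_{i=0}^\ell1/N_i$. Hence
\[
\E_k\Big[\frac1T\Big]\leq\frac1b\,\E_k\Big[\frac1{N_0}\Big]=\frac{1}{b(\ell+1)}\,\E_k\Big[\sum_{i=0}^{\ell}\frac1{N_i}\Big]\leq\frac{s^M}{b\ell}\leq\frac{B}{\ell h^M}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:1}]
By the tower property and the independence of $(X,Y)$ and $\mathcal{D}_n$, we have $f(Z_0)=\E[g^*(X)\mid Z_0,\mathcal{D}_n]$. So every bounded function $U$ of $(Z_0,\mathcal{D}_n)$ satisfies
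\[
\E\big[|U-g^*(X)|^2\big]=\E\big[|U-f(Z_0)|^2\big]+\E\big[|f(Z_0)-g^*(X)|^2\big].
\]
Taking $U=r_{k,m}(X)$, a coordinate of $Z_0$, shows that the last term is at most the risk of each machine. Taking $U=g_n(Z_0)$ then gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:2}]
By \eqref{eq:gn}, $(T-1)\Delta=\sum_{i=1}^\ell K_i(Y_i-f(Z_0))$; this holds even if all the $K_i$ vanish. Adding $\Delta$ and dividing by $T$, we obtain
\[
\Delta=\underbrace{\frac{\Delta}{T}}_{E_1}+\underbrace{\sum_{i=1}^{\ell}\frac{K_i}{T}\big(Y_i-f(Z_i)\big)}_{E_2}+\underbrace{\sum_{i=1}^{\ell}\frac{K_i}{T}\big(f(Z_i)-f(Z_0)\big)}_{E_3}.
\]
Each term is controlled by $1/T$.
\begin{itemize}
\item Since $|\Delta|\leq2R$ and $T\geq1$, we have $E_1^2\leq4R^2/T$.
\item Given $\mathcal{D}_k$ and $Z_0,\dots,Z_\ell$, the variables $Y_i-f(Z_i)$ are independent and centered, with variance at most $R^2$. Since $K_i^2\leq K_i$,
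\[
\E_k[E_2^2\mid Z_0,\dots,Z_\ell]\leq\frac{R^2}{T^2}\sum_{i=1}^\ell K_i^2\leq\frac{R^2}{T}.
\]
\item The weights $K_i/T$ sum to at most $1$, and $K_i\|Z_i-Z_0\|^p\leq Ah^p$ for every $i$. By Jensen's inequality and \eqref{eq:lip},
\[
|E_3|^p\leq\sum_{i=1}^{\ell}\frac{K_i}{T}\,L^p\|Z_i-Z_0\|^p\leq\frac{L^pA\,\ell h^p}{T}.
\]
\end{itemize}
As $p\geq2$, we have $\E_k[E_3^2]^{1/2}\leq\E_k[|E_3|^p]^{1/p}$. The triangle inequality in $L_2$ and Lemma~\ref{lem:1} therefore give
\[
\E_k[\Delta^2]^{1/2}\leq3R\Big(\frac{B}{\ell h^M}\Big)^{1/2}+L\big(AB\,h^{p-M}\big)^{1/p}.
\]
Square, use $(u+v)^2\leq2u^2+2v^2$, and average over $\mathcal{D}_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
By $K\leq1$ and \eqref{eq:tail}, $K(z)\|z\|^{M+2}\leq\max\{R_K^{M+2},C_K\}=A$ for all $z$. Since $h\leq c$, Proposition~\ref{prop:2} applies with $p=M+2$ and yields
\[
\E[\Delta^2]\leq\frac{18R^2B}{\ell h^M}+2L^2(AB)^{\frac2{M+2}}\,h^{\frac4{M+2}}=C\ell^{-\frac4{M^2+2M+4}},
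\]
because $\ell h^M=c^M\ell^{\frac4{M^2+2M+4}}$ and $h^{\frac4{M+2}}=c^{\frac4{M+2}}\ell^{-\frac4{M^2+2M+4}}$. Proposition~\ref{prop:1} completes the proof.
\end{proof}

\end{document}
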